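\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}

\newcommand{\plimsup}{\operatorname*{p-limsup}}
\newcommand{\pliminf}{\operatorname*{p-liminf}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Union-Bound Approach to the Multiterminal Rate-Distortion Formula for General Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the formula of Yang and Qiu for the multiterminal rate-distortion region under fixed-length coding and the maximum distortion criterion. As in their theorem, the sources have finite alphabets and are otherwise general, the decoder has side information, and there are any finite number of encoders and of arbitrary distortion measures. Each encoder may choose any candidate that passes a random threshold test, and three union bounds show that with high probability all such choices succeed. No Markov lemma, soft-covering lemma or matching lemma is needed.
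\end{abstract}

\section{Introduction}

This correspondence is concerned with the multiterminal source coding problem, in which $M$ encoders each observe one of $M$ correlated sources, and a single decoder must meet several fidelity criteria using their messages and its own side information. For memoryless sources, the lossless case was settled by Slepian and Wolf \cite{SW} and the case of one encoder by Wyner and Ziv \cite{WZ}, while Berger \cite{Berger} and Tung \cite{Tung} gave the classical inner bound for two encoders. The first two results were carried over to general sources in \cite{MK,IM}. Yang and Qiu \cite{YQ} then found a general formula for any $M$ under the maximum distortion criterion.

The difficulty in their theorem is the direct part: codewords that are chosen separately must behave well jointly. In \cite{YQ}, the auxiliary variables are replaced by quantizers one at a time, by means of an extension of a lemma in \cite{IM} that is derived from the point-to-point rate-distortion theorem. An induction shows that the spectral information rates survive these replacements, and random binning follows. Later work supplies other ways to handle this difficulty. For two encoders, Yassaee, Aref and Gohari \cite{YAG} analyze stochastic encoders and decoders with a multivariate Jensen inequality, Song, Cuff and Poor \cite{SCP} use soft covering, Anshu and Yao \cite{AY} use convex splitting, and Li and Anantharam \cite{LA} use Poisson matching. Liu and Li \cite{LL} extend Poisson matching to networks through a refinement lemma, and Muramatsu \cite{Mur} obtains another formula for general sources from constrained-random-number generators. The shortest of these arguments that we know are those of \cite{YAG} and \cite{LA}. Like the others, they prescribe a rule for selecting a codeword, and then need a device to account for the dependence that the selection creates.

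Our contribution is a proof of the theorem of \cite{YQ} in which the selection is never analyzed. Each encoder has a random set of candidates, of mean size at most a constant $\lambda$, and may pick any of them. The set is empty with probability $e^{-\lambda}$. A union bound over all tuples of candidates shows that every one of them is good, at the price of a factor $\lambda^M$ in front of probabilities that tend to zero. Since $\lambda$ does not depend on the block length, this factor is harmless. Each term of the union bound involves at most $2M$ independent random variables, and the argument is the same for every $M$.

Several ingredients come from earlier work. The array of exponential variables indexed by (symbol, message) pairs is the discrete form of the construction of Li and El Gamal \cite{LE} and Li and Anantharam \cite{LA} (see also \cite{LL}), who minimize over the array where we apply a threshold. A lower threshold at the sender and a higher one at the receiver are used in the protocol of Braverman and Rao \cite{BR}. Comparison with an ideal distribution up to a multiplicative factor also underlies the Markov lemma in \cite[Ch.~12]{EK}. The classification of decoding errors by subsets of encoders is the usual Slepian-Wolf argument, and the converse part and the final diagonal step follow \cite{YQ}. No result of these papers is assumed below.

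Section~\ref{sec:Notations} fixes the notation and the coding problem, Section~\ref{sec:Main} states and discusses the theorem, and Section~\ref{sec:Proofs} contains the proofs.

\section{Notations and Definitions}\label{sec:Notations}

We write $\I_M=\{1,\dots,M\}$, and $A^c=\I_M\setminus A$ for $A\subseteq\I_M$. A general source is any sequence $\bm{V}=\{V_n\}_{n=1}^\infty$ of discrete random variables, whose alphabets may depend on $n$. The letter $P$ denotes a probability mass function (pmf). A conditional pmf given an event of probability zero is taken to be an arbitrary fixed pmf.

For real random variables $\xi_n$, we use the limits in probability of \cite{Han},
\[
\plimsup_{n\to\infty}\xi_n=\inf\{t:\Pr\{\xi_n>t\}\to0\},\qquad
\pliminf_{n\to\infty}\xi_n=\sup\{t:\Pr\{\xi_n<t\}\to0\}.
\]
The spectral mutual information rates $\overline{I}(\bm{V};\bm{V}')$ and $\underline{I}(\bm{V};\bm{V}')$ are, respectively, the $\plimsup$ and the $\pliminf$ of
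\[
\frac1n\ln\frac{P_{V_nV_n'}(V_n,V_n')}{P_{V_n}(V_n)P_{V_n'}(V_n')}.
\]
For general sources $\bm{Z}^{(m)}=\{Z_n^{(m)}\}_{n=1}^\infty$, $m\in\I_M$, let $Z_n^{(A)}=(Z_n^{(m)})_{m\in A}$, $\bm{Z}^{(A)}=\{Z_n^{(A)}\}_{n=1}^\infty$ and $Z_n=Z_n^{(\I_M)}$. Following \cite{YQ}, we put
\[
\underline{I}^{|A|}(\bm{Z}^{(A)})=\pliminf_{n\to\infty}\frac1n\ln\frac{P_{Z_n^{(A)}}(Z_n^{(A)})}{\prod_{m\in A}P_{Z_n^{(m)}}(Z_n^{(m)})}.
\]

The coding problem is as follows. The sources $\bm{X}_m=\{X_m^n\}_{n=1}^\infty$, $m\in\I_M$, and the side information $\bm{S}=\{S^n\}_{n=1}^\infty$ take values in $\mathcal{X}_m^n$ and $\mathcal{S}^n$, with an arbitrary joint distribution for each $n$. The alphabets $\mathcal{X}_m$, $\mathcal{S}$ and the reproduction alphabets $\mathcal{Y}_m$ are finite. We abbreviate $X^n=(X_m^n)_{m\in\I_M}$. The distortion measures are arbitrary functions
\[
d_n^{(k)}:\prod_m\mathcal{X}_m^n\times\prod_m\mathcal{Y}_m^n\to[0,\infty),\qquad k\in\I_K .
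\]
A code of block length $n$ consists of encoders and a decoder
\[
\phi_n^{(m)}:\mathcal{X}_m^n\to\I_{L_n^{(m)}},\qquad
\psi_n:\mathcal{S}^n\times\prod_m\I_{L_n^{(m)}}\to\prod_m\mathcal{Y}_m^n .
\]
Its rates are $R(\phi_n^{(m)})=\frac1n\ln|\phi_n^{(m)}(\mathcal{X}_m^n)|$, and its output is $Y^n=\psi_n(S^n,(\phi_n^{(m)}(X_m^n))_{m\in\I_M})$. A tuple of rates $R_m\ge0$ and distortion levels $D_k$ is called \emph{$fm$-achievable} if some sequence of codes satisfies
\[
\limsup_{n\to\infty}R(\phi_n^{(m)})\le R_m\quad(m\in\I_M),\qquad
\plimsup_{n\to\infty}d_n^{(k)}(X^n,Y^n)\le D_k\quad(k\in\I_K).
\]

\section{Main Results}\label{sec:Main}

We prove the following theorem. The auxiliary alphabets $\mathcal{Z}_n^{(m)}$ may be finite or countably infinite, and no bound on their size is assumed.

\begin{theorem}[Yang and Qiu {\cite[Theorem 1]{YQ}}]\label{th:Main}
In the setting of Section~\ref{sec:Notations}, the tuple $((R_m)_{m\in\I_M},(D_k)_{k\in\I_K})$ is $fm$-achievable if and only if there are general sources $\bm{Z}^{(m)}$ with alphabets $\{\mathcal{Z}_n^{(m)}\}_{n=1}^\infty$ and functions $h_n:\mathcal{S}^n\times\prod_m\mathcal{Z}_n^{(m)}\to\prod_m\mathcal{Y}_m^n$ such that
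\begin{equation}\label{eq:C1}
P_{X^nS^nZ_n}=P_{X^nS^n}\prod_{m\in\I_M}P_{Z_n^{(m)}|X_m^n},\qquad n\ge1,
\end{equation}
\begin{equation}\label{eq:C2}
\plimsup_{n\to\infty}d_n^{(k)}(X^n,h_n(S^n,Z_n))\le D_k,\qquad k\in\I_K,
\end{equation}
and, for every nonempty $A\subseteq\I_M$,
\begin{equation}\label{eq:C3}
\sum_{m\in A}R_m\ge\sum_{m\in A}\overline{I}(\bm{X}_m;\bm{Z}^{(m)})-\underline{I}^{|A|}(\bm{Z}^{(A)})-\underline{I}(\bm{Z}^{(A)};\bm{S},\bm{Z}^{(A^c)}).
\end{equation}
\end{theorem}

\medskip

\begin{remark}\label{re:Relax}
According to \cite[Remark 2]{YQ}, the two sides of \eqref{eq:C1} need only agree up to factors tending to one. Our proof needs less: it suffices that the left side be at least $\alpha$ times the right side, for a constant $\alpha>0$.
\end{remark}

\begin{remark}\label{re:Sign}
The convention $R_m\ge0$ excludes nothing, because \eqref{eq:C1} and \eqref{eq:C3} imply it.
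\end{remark}

Both remarks are verified at the end of Section~\ref{sec:Proofs}. For memoryless sources, the theorem gives the Berger-Tung inner bound with $M$ encoders and side information, so this bound also follows from the argument below.

\begin{corollary}\label{co:BT}
Let the sources and the side information be i.i.d.\ copies of $(X,S)$, and let each $d_n^{(k)}$ be the average over the $n$ letters of a function $d^{(k)}$. Suppose that $Z=(Z_m)_{m\in\I_M}$ has a finite alphabet, $P_{XSZ}=P_{XS}\prod_mP_{Z_m|X_m}$, and $E[d^{(k)}(X,h(S,Z))]\le D_k$ for all $k$ and some function $h$. If $\sum_{m\in A}R_m\ge I(X_A;Z_A|S,Z_{A^c})$ for all nonempty $A\subseteq\I_M$, then the tuple is $fm$-achievable.
\end{corollary}

Indeed, take i.i.d.\ copies of $(X,S,Z)$ and apply $h$ letter by letter. The law of large numbers gives \eqref{eq:C2}, and turns the right side of \eqref{eq:C3} into $H(Z_A|S,Z_{A^c})-\sum_{m\in A}H(Z_m|X_m)=I(X_A;Z_A|S,Z_{A^c})$.

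The simplicity of the method has a cost at finite block length. In Lemma~\ref{le:Code} below, the probability of the atypical set is multiplied by $\lambda^M$, whereas in the bounds of \cite{YAG,LA} it has coefficient one. Those bounds are therefore the appropriate ones for second-order analysis. For Theorem~\ref{th:Main}, where this probability vanishes, nothing is lost.

\section{Proofs of Theorems}\label{sec:Proofs}

We use two lemmas. The first records standard facts \cite{Han}, and the second contains the whole coding argument.

\begin{lemma}\label{le:Basic}
The quantities $\overline{I}$, $\underline{I}$ and $\underline{I}^{|A|}$ are nonnegative. If $V_n$ takes at most $N_n$ values, then $\overline{I}(\bm{V};\bm{V}')\le\limsup_{n\to\infty}\frac1n\ln N_n$.
\end{lemma}

\begin{IEEEproof}
Let $\gamma>0$. If $V$ has pmf $P$ and $Q$ is another pmf, then summing over the event gives $\Pr\{P(V)<e^{-n\gamma}Q(V)\}\le e^{-n\gamma}$. For the first claim, let $P$ be the joint pmf and $Q$ the product of the marginals. For the second, let $P=P_{V_n}$, let $Q$ be uniform on the values of $V_n$, and use $P_{V_nV_n'}/(P_{V_n}P_{V_n'})\le1/P_{V_n}$.
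\end{IEEEproof}

The next lemma concerns one block, so the index $n$ is omitted, and $z_A$ stands for $(z_m)_{m\in A}$.

\begin{lemma}\label{le:Code}
Let $X=(X_m)_{m\in\I_M}$, $S$ and $Z=(Z_m)_{m\in\I_M}$ be discrete, with $P_{XSZ}=P_{XS}\prod_mW_m$, where $W_m=P_{Z_m|X_m}$. Fix positive integers $L_m$, functions $r_m:\mathcal{Z}_m\to[0,\infty)$, and numbers $\delta>0$ and $\lambda\ge1$. Let $T$ be a set of triples $(x,s,z)$, each of which satisfies
\begin{align}
W_m(z_m|x_m)&\le L_m\,r_m(z_m)&&\text{for all }m\in\I_M,\label{eq:Cover}\\
\prod_{m\in A}r_m(z_m)&\le\delta\,P_{Z_A|SZ_{A^c}}(z_A|s,z_{A^c})&&\text{for all nonempty }A\subseteq\I_M.\label{eq:Pack}
\end{align}
Then there are maps $\phi_m$ with values in $\I_{L_m}$ and a map $g$ such that $\hat{Z}=g(S,\phi_1(X_1),\dots,\phi_M(X_M))$ satisfies
\begin{equation}\label{eq:OneShot}
\Pr\{(X,S,\hat{Z})\notin T\}\le Me^{-\lambda}+\lambda^M\Pr\{(X,S,Z)\notin T\}+(2\lambda^2)^M\delta .
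\end{equation}
\end{lemma}

\begin{IEEEproof}
\textit{Generation of the code:} For all $m\in\I_M$, $z_m\in\mathcal{Z}_m$ and $\ell_m\in\I_{L_m}$, draw independent exponential variables $U_m(z_m,\ell_m)$ of rate $\lambda$, independently of $(X,S)$. For $t\ge0$, each of them satisfies $\Pr\{U\ge t\}=e^{-\lambda t}$ and $\Pr\{U<t\}\le\lambda t$.

\textit{Encoding:} Given $x_m$, encoder $m$ picks a pair $(z_m,\ell_m)$ with
\begin{equation}\label{eq:Enc}
U_m(z_m,\ell_m)<W_m(z_m|x_m)/L_m
\end{equation}
and sends $\ell_m$.

\textit{Decoding:} Given $s$ and $\ell=(\ell_m)_{m\in\I_M}$, the decoder \emph{accepts} $z'$ if $(s,z')$ satisfies \eqref{eq:Pack} and
\begin{equation}\label{eq:Dec}
U_m(z_m',\ell_m)<r_m(z_m')\qquad\text{for all }m\in\I_M.
\end{equation}
It outputs an accepted $z'$. To be definite, each party takes its first option in a fixed enumeration, and a fixed default if it has none.

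\textit{Probability of error:} Fix $(x,s)$. Call $(z,\ell)$ a \emph{candidate} if \eqref{eq:Enc} holds for all $m$. By independence, a given $(z,\ell)$ is a candidate with probability at most $\lambda^Mw(z,\ell)$, where
\[
w(z,\ell)=\prod_{m\in\I_M}\frac{W_m(z_m|x_m)}{L_m},\qquad\sum_{z,\ell}w(z,\ell)=1 .
\]
Consider the following events:
\begin{itemize}
\item[$E_1$:] some encoder has no pair satisfying \eqref{eq:Enc};
\item[$E_2$:] some candidate $(z,\ell)$ has $(x,s,z)\notin T$;
\item[$E_3$:] for some candidate $(z,\ell)$, the decoder given $(s,\ell)$ accepts some $z'\ne z$.
\end{itemize}
Suppose none of them occurs. Then the choices of the encoders form a candidate $(z,\ell)$ with $(x,s,z)\in T$. This $z$ satisfies \eqref{eq:Pack}, and by \eqref{eq:Enc} and \eqref{eq:Cover} it satisfies \eqref{eq:Dec}. Hence $z$ is accepted. Nothing else is accepted, so $\hat{Z}=z$ and $(x,s,\hat{Z})\in T$.

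For the first two events, the union bound gives
\begin{align}
\Pr\{E_1\}&\le\sum_{m\in\I_M}\prod_{z_m,\ell_m}e^{-\lambda W_m(z_m|x_m)/L_m}=Me^{-\lambda},\label{eq:E1}\\
\Pr\{E_2\}&\le\lambda^M\sum_{z:(x,s,z)\notin T}\ \prod_{m\in\I_M}W_m(z_m|x_m).\label{eq:E2}
\end{align}
For the third, let $F(z,A)$ be the set of $z'$ that differ from $z$ exactly in the coordinates in $A$ and for which $(s,z')$ satisfies \eqref{eq:Pack}. Then
\begin{align}
\Pr\{E_3\}
&\overset{(a)}{\le}\sum_{z,\ell}\ \sum_{A\ne\emptyset}\ \sum_{z'\in F(z,A)}\lambda^Mw(z,\ell)\prod_{m\in A}\lambda\,r_m(z_m')\notag\\
&\overset{(b)}{\le}\lambda^{2M}\delta\sum_{z,\ell}w(z,\ell)\sum_{A\ne\emptyset}\ \sum_{z_A'}P_{Z_A|SZ_{A^c}}(z_A'|s,z_{A^c})
\ \le\ (2\lambda^2)^M\delta,\label{eq:E3}
\end{align}
where (a) holds because the variables $U_m(z_m',\ell_m)$, $m\in A$, and $U_m(z_m,\ell_m)$, $m\in\I_M$, are distinct entries of the array and hence independent, and (b) follows from \eqref{eq:Pack} and $z'_{A^c}=z_{A^c}$.

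Add \eqref{eq:E1}--\eqref{eq:E3} and average over $(x,s)$. By the factorization of $P_{XSZ}$, the sum in \eqref{eq:E2} averages to $\Pr\{(X,S,Z)\notin T\}$. Thus \eqref{eq:OneShot} holds on average over the array, and therefore for some realization of it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:Main}]
1) \textit{Direct Part:} Put $a_m=\overline{I}(\bm{X}_m;\bm{Z}^{(m)})$, which lies in $[0,\ln|\mathcal{X}_m|]$ by Lemma~\ref{le:Basic}. At block length $n$, we use the notation of Lemma~\ref{le:Code} for $(X^n,S^n,Z_n)$, and write $Q_m=P_{Z_m}$. Adding the two random variables whose $\pliminf$'s are subtracted in \eqref{eq:C3} cancels the factor $P_{Z_A}(Z_A)$. Since $\pliminf$ is superadditive (by the union bound), \eqref{eq:C3} gives
\begin{equation}\label{eq:Sum}
\pliminf_{n\to\infty}\frac1n\ln\frac{P_{Z_A|SZ_{A^c}}(Z_A|S,Z_{A^c})}{\prod_{m\in A}Q_m(Z_m)}\ge\sum_{m\in A}(a_m-R_m).
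\end{equation}

Fix $\gamma\in(0,1]$. Let $T_n$ be the set of $(x,s,z)$ such that, for all $k$, all $m$ and all nonempty $A$,
\begin{align}
d_n^{(k)}(x,h_n(s,z))&\le D_k+\gamma,\label{eq:T1}\\
W_m(z_m|x_m)&\le e^{n(a_m+\gamma)}Q_m(z_m),\label{eq:T2}\\
\prod_{m\in A}e^{n(a_m-R_m)}Q_m(z_m)&\le e^{n\gamma}P_{Z_A|SZ_{A^c}}(z_A|s,z_{A^c}).\label{eq:T3}
\end{align}
By \eqref{eq:C2}, the definition of $a_m$, and \eqref{eq:Sum}, we have $\Pr\{(X,S,Z)\in T_n\}\to1$. Apply Lemma~\ref{le:Code} to $T_n$ with
\[
L_m=\bigl\lceil e^{n(R_m+3\gamma)}\bigr\rceil,\qquad
r_m=e^{n(a_m-R_m-2\gamma)}Q_m,\qquad
\delta=e^{-n\gamma},\qquad
\lambda=M/\gamma .
\]
Here \eqref{eq:T2} implies \eqref{eq:Cover}, and \eqref{eq:T3} implies \eqref{eq:Pack} because $1-2|A|\le-1$. As $\lambda$ does not depend on $n$, the right side of \eqref{eq:OneShot} tends to $Me^{-\lambda}<M/\lambda=\gamma$. Let the decoder reproduce $Y^n=h_n(S,\hat{Z})$. In view of \eqref{eq:T1}, for all sufficiently large $n$ this code satisfies
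\begin{equation}\label{eq:Gamma}
R(\phi_n^{(m)})\le R_m+4\gamma\quad(m\in\I_M),\qquad
\Pr\{d_n^{(k)}(X^n,Y^n)>D_k+\gamma\}\le\gamma\quad(k\in\I_K).
\end{equation}
Choose $n_1<n_2<\cdots$ so that a code satisfying \eqref{eq:Gamma} with $\gamma=1/j$ exists for every $n\ge n_j$, and use that code for $n_j\le n<n_{j+1}$. The resulting sequence shows that the tuple is $fm$-achievable.

2) \textit{Converse Part:} Given a sequence of codes achieving the tuple, set $Z_n^{(m)}=\phi_n^{(m)}(X_m^n)$ and $h_n=\psi_n$. Then \eqref{eq:C1} and \eqref{eq:C2} hold. By Lemma~\ref{le:Basic},
\[
\overline{I}(\bm{X}_m;\bm{Z}^{(m)})\le\limsup_{n\to\infty}R(\phi_n^{(m)})\le R_m,
\]
and the two terms subtracted in \eqref{eq:C3} are nonnegative. Hence \eqref{eq:C3} holds as well.
\end{IEEEproof}

It remains to verify the two remarks. For Remark~\ref{re:Relax}, note that the direct part uses \eqref{eq:C1} only to average \eqref{eq:E2}. If $P_{XSZ}\ge\alpha P_{XS}\prod_mW_m$, the middle term of \eqref{eq:OneShot} is divided by $\alpha$, and it still tends to zero.

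For Remark~\ref{re:Sign}, let the $R_m$ be any real numbers satisfying \eqref{eq:C3}. The event defined by \eqref{eq:T2} and \eqref{eq:T3} has probability tending to one. On this event, the choice $A=\{m\}$ gives
\[
W_m(z_m|x_m)\le e^{n(R_m+2\gamma)}P_{Z_A|SZ_{A^c}}(z_m|s,z_{A^c}).
\]
Substituting this for the factor $W_m$ in \eqref{eq:C1} and summing, first over $z_m$, shows that the event has probability at most $e^{n(R_m+2\gamma)}$. Thus $R_m\ge-2\gamma$ for every $\gamma\in(0,1]$, and so $R_m\ge0$.

\end{document}
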